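\documentclass[11pt,leqno]{article}

\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\ls}{\leqslant}
\newcommand{\gr}{\geqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\Ker}{\operatorname{Ker}}
\newcommand{\Proj}{\operatorname{Proj}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\BM}{d_{\mathrm{BM}}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Cot}{\mathsf{C}}
\numberwithin{equation}{section}

\begin{document}
\small

\title{\bf Optimal cotype bounds for isotropic log-concave random polytope spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
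\footnotesize
Let $P$ be the absolute convex hull of $N\gr n$ independent points drawn from an isotropic log-concave measure $\mu$ on $\R^n$, and put $p=2+\ln(N/n)$.
We show that with probability at least $1-e^{-n}$ the space $(\R^n,\|\cdot\|_P)$ has cotype $2$ with constant $C\sqrt p$, and cotype $q$ with constant $(C\min\{p,n\})^{1/q}$ for every $q\gr2$.
On the same event all its $k$-dimensional subspaces are at Banach--Mazur distance at least $c\sqrt{k/p}$ from $\ell_\infty^k$.
The uniform measure on the cube shows that these bounds are optimal.
We also determine the cotype constants for each individual measure.
If $p\ls n^{1/4}$, then with high probability the cotype $q$ constant of $P$ is equivalent, up to absolute factors and for all $q$ at once, to that of the $L_p$-centroid body $Z_p(\mu)$.
For larger $p$ the same comparison holds with an additional factor $\sqrt{\ln(e+n/p)}$ in the upper bound.
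\end{abstract}

\section{Introduction}

Let $N\gr n$ and let $X_1,\dots,X_N$ be an independent sample from an isotropic log-concave probability measure $\mu$ on $\R^n$.
The polytope $P_{N,n}^\mu:=\conv\{\pm X_1,\dots,\pm X_N\}$ is almost surely the unit ball of a normed space, which we denote by $X_{N,n}^\mu$.
We write
$$\gamma:=\frac Nn\qquad\text{and}\qquad p:=2+\ln\gamma .$$

Huang and Tikhomirov \cite{HT26} showed that if $\mu$ is Gaussian and $\gamma$ stays in a compact subset of $(1,\infty)$, then with high probability $X_{N,n}^\mu$ has finite cotype with parameters that do not depend on $n$.
They asked for the optimal exponent and for the behaviour at other values of $\gamma$.
Hmadi \cite{Hmadi26} treated all isotropic log-concave measures.
He proved that if $\gamma$ exceeds an absolute constant, then with probability at least $1-C\gamma\exp(-cn^{1/4})$ the space $X_{N,n}^\mu$ has cotype $q(\gamma)\ls\exp(C\gamma^C)$ with constant $C\gamma^C$.

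In this paper we find the optimal form of Hmadi's theorem.
We then identify the feature of $\mu$ that governs the cotype of its random polytopes.

\subsection{Main results}

For a symmetric convex body $K\subset\R^n$ and $q\in[2,\infty)$, let $\Cot_q(K)$ be the least constant such that
$$\Big(\sum_{i=1}^k\|y_i\|_K^q\Big)^{1/q}\ls \Cot_q(K)\Big(\Exp_\sigma\Big\|\sum_{i=1}^k\sigma_iy_i\Big\|_K^2\Big)^{1/2}$$
for all $k$ and all $y_1,\dots,y_k\in\R^n$, where the $\sigma_i$ are independent random signs.
The definition in \cite{HT26,Hmadi26} has the $q$-th moment on the right, so our upper bounds apply to the constants used there as well.

\begin{theorem}\label{thm:cotype}
There are absolute constants $C,c>0$ such that the following holds for all $N\gr n\gr1$.
For every isotropic log-concave probability measure $\mu$ on $\R^n$, with probability at least $1-e^{-n}$,
$$\Cot_q(P_{N,n}^\mu)\ls\big(C\min\{p,n\}\big)^{1/q}\qquad\text{for every }q\in[2,\infty).$$
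In particular, $X_{N,n}^\mu$ has cotype $2$ with constant at most $C\sqrt{\ln(e\gamma)}$.
If $\mu$ is uniform on $[-\sqrt3,\sqrt3]^n$, then with probability at least $1-e^{-n}$ one has $\Cot_q(P_{N,n}^\mu)\gr c\min\{p,n\}^{1/q}$ for every $q\in[2,\infty)$.
\end{theorem}

Thus the exponent $q(\gamma)$ can be replaced by $2$, and the power of $\gamma$ by $\sqrt{\ln(e\gamma)}$.
There is no restriction on $\gamma$, and the failure probability is exponentially small uniformly in $\gamma$.
The second assertion shows that, over the class of log-concave measures, no finite exponent admits a constant independent of $\gamma$.

The cotype estimate in \cite{Hmadi26} is derived from the bound $\BM(E,\ell_\infty^k)\gr c\gamma^{-C}k^\alpha$ for the $k$-dimensional subspaces $E$ of $X_{N,n}^\mu$, where $\alpha$ is a small absolute constant.
We argue in the opposite direction and obtain the sharp version of that bound.

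\begin{theorem}\label{thm:sections}
There are absolute constants $C,c>0$ and $\gamma_0>1$ such that the following holds for all $N\gr n\gr1$.
For every isotropic log-concave $\mu$, with probability at least $1-e^{-n}$, for all $1\ls k\ls n$ every $k$-dimensional subspace $E$ of $X_{N,n}^\mu$ satisfies
$$\BM(E,\ell_\infty^k)\gr c\max\{1,\sqrt{k/p}\}.$$
If $\mu$ is uniform on $[-\sqrt3,\sqrt3]^n$ and $\gamma\gr\gamma_0$, then with probability at least $1-e^{-n}$ every $k$-dimensional coordinate subspace $E$ satisfies $\BM(E,\ell_\infty^k)\ls C\max\{1,\sqrt{k/p}\}$.
\end{theorem}

These two theorems describe the worst measure.
To describe a given one, recall that the $L_p$-centroid body $Z_p(\mu)$ is the convex body with support function
$$h_{Z_p(\mu)}(\theta)=\Big(\int|\langle x,\theta\rangle|^p\,d\mu(x)\Big)^{1/p}.$$

\begin{theorem}\label{thm:centroid}
There are absolute constants $C,c>0$ such that the following holds.
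Let $N\gr n\gr1$, let $\mu$ be an isotropic log-concave probability measure on $\R^n$ and put
\begin{equation}\label{eq:lambda}
\lambda:=1\quad\text{if }p\ls n^{1/4},\qquad\lambda:=\sqrt{\ln(e+n/p)}\quad\text{if }p>n^{1/4}.
\end{equation}
Then with probability at least $1-C\exp(-cn^{1/4})$,
$$c\,\Cot_q(Z_p(\mu))\ls\Cot_q(P_{N,n}^\mu)\ls C\lambda\,\Cot_q(Z_p(\mu))\qquad\text{for every }q\in[2,\infty).$$
\end{theorem}

Up to a constant factor, $p\ls n^{1/4}$ is the whole range in which the probability bound of \cite{Hmadi26} is non-trivial.
In that range Theorem~\ref{thm:centroid} gives the exact order of every cotype constant for every measure.
Outside it $\lambda\ls C\sqrt{\ln p}$, and we do not know whether this factor can be removed.
The theorem does not come from an equivalence of the two norms: the points $X_j$ typically have length of order $\sqrt n$, whereas $Z_p(\mu)\subset CpB_2^n$.

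As an illustration, every rate $p^a$ with $0\ls a\ls1/2$ occurs.

\begin{corollary}\label{cor:products}
Let $1\ls s\ls\infty$ and let $\mu_s$ be the isotropic product measure on $\R^n$ whose factors have density proportional to $\exp(-|t/a_s|^s)$, with $\mu_\infty$ uniform on $[-\sqrt3,\sqrt3]^n$.
If $p\ls n^{1/4}$, then with probability at least $1-C\exp(-cn^{1/4})$,
$$c\,p^{\max\{0,\frac12-\frac1s\}}\ls\Cot_2(P_{N,n}^{\mu_s})\ls C\,p^{\max\{0,\frac12-\frac1s\}},$$
where $C,c>0$ are absolute constants.
\end{corollary}

Two older lines of work are close to these results.
The first concerns quotients of $L_1$.
Kisliakov \cite{Kis76} and Pisier \cite{Pis78} proved that the quotient of $L_1$ by a reflexive subspace has cotype $2$, and Pisier \cite{Pis82} proved that Rademacher sums lift through any quotient map with $B$-convex kernel; see \cite{DKOS26} for a recent result on other quotients.
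The space $X_{N,n}^\mu$ is a quotient of $\ell_1^N$.
For \emph{bounded} $\gamma$, cotype $2$ therefore follows from these theorems once the kernel is known to be uniformly Euclidean.
When $\gamma$ is unbounded one needs a different lifting statement, and ours has absolute constants.

The second is the work of Dafnis, Giannopoulos and Tsolomitis \cite{DGT09}, who showed that for $\gamma\gr\gamma_0$ the random polytope typically contains $cZ_p(\mu)$ and used this body to study its volume; see also \cite{GKKMR}.
Theorem~\ref{thm:centroid} shows that the same body controls a parameter which depends on all finite configurations of vectors in the space.

\subsection{Elements of the proof}

Let $A$ be the matrix with columns $X_1,\dots,X_N$, so that $P:=P_{N,n}^\mu=A(B_1^N)$.
For an integer $1\ls m\ls N$ consider the property
\begin{equation}\label{eq:ker}
\sqrt m\,\|v\|_2\ls\|v\|_1\qquad\text{for all }v\in\Ker A,
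\end{equation}
and the body
\begin{equation}\label{eq:Q}
Q_m:=A\big(B_1^N\cap m^{-1/2}B_2^N\big)\subset P .
\end{equation}
We show that \eqref{eq:ker} holds with high probability for $m$ of order $\max\{1,n/p\}$.
This is the order in the theorem of Kashin, Garnaev and Gluskin \cite{Kas77,GG84}.

Under \eqref{eq:ker}, every Rademacher sum that is bounded in the norm of $P$ splits into two Rademacher sums.
One of them lifts to $\ell_1^N$, and the other is bounded in the norm of $Q_m$.
Consequently $\Cot_q(P)\ls C\,\Cot_q(K)$ for \emph{every} symmetric convex body $K$ with $Q_m\subset K\subset P$.
Taking for $K$ a centroid body of the empirical measure gives Theorem~\ref{thm:cotype}.

For Theorem~\ref{thm:centroid} we take $K=Z_p(\mu)$, and the main task is to prove $Q_m\subset C\lambda Z_p(\mu)$.
This requires a bound on the $Z_p$-norm of all $m$-sparse combinations of the sample.
Treating each dyadic scale of coefficients separately loses a logarithm.
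To avoid this loss when $p\ls n^{1/4}$, we couple the worst selection of sample points with an independent sample.
The difference is a drift, which is controlled by $Z_p(\mu)$, plus a martingale of small Euclidean norm.
The independent sum is then estimated by means of exponential tilts of $\mu$.

Section~2 gathers known results and some direct consequences.
Section~3 contains the probabilistic estimates, and Section~4 the lifting argument.
The theorems and the corollary are deduced in Section~5.

\section{Background}

\subsection{Notation and definitions}

The letters $C,c,C_1,\dots$ stand for positive absolute constants whose values may differ between occurrences.
The constants $L_0$, $c_0$ and $\gamma_0$ keep their values once chosen.
We write $\|\cdot\|_r$ and $B_r^n$ for the norm and unit ball of $\ell_r^n$, $r'$ for the conjugate exponent, and $\|\xi\|_{L_r}=(\Exp|\xi|^r)^{1/r}$.
For a symmetric convex body $K$, the symbols $\|\cdot\|_K$, $h_K$, $K^\circ$ and $|K|$ denote its norm, support function, polar and volume.
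For $J\subset[N]:=\{1,\dots,N\}$, the vector $v_J$ agrees with $v$ on $J$ and vanishes elsewhere, and $A_J$ is the corresponding column submatrix.

A probability measure is isotropic if it is centered and its covariance is the identity.
If $V_i$ are independent isotropic log-concave vectors and $\sum a_i^2=1$, then $\sum a_iV_i$ is again isotropic and log-concave.
Orthogonal projections also preserve both properties.
For isotropic $\mu$ and $p\gr2$ we have $B_2^n=Z_2(\mu)\subset Z_p(\mu)$.

We write $H(\nu|\mu)$ for relative entropy and $W_1,W_2$ for the Euclidean Wasserstein distances.
We use the chain rule for $H$ and the inequality
\begin{equation}\label{eq:gibbs}
\int g\,d\nu\ls H(\nu|\mu)+\ln\int e^g\,d\mu .
\end{equation}
The Blaschke--Santal\'o, Bourgain--Milman and \v Sid\'ak inequalities are used in their standard forms; see \cite{AAGM15}.

\subsection{Isotropic log-concave estimates}

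By Borell's lemma (see \cite[Section~2.4]{BGVV}), for every log-concave vector $X$ and every seminorm $f$,
\begin{equation}\label{eq:borell}
\|f(X)\|_{L_s}\ls C\,\frac sr\,\|f(X)\|_{L_r},\qquad1\ls r\ls s .
\end{equation}
Let $X$ have law $\mu$, let $p\gr2$ and let $\theta\in Z_p(\mu)^\circ$.
Then $\|\langle X,\theta\rangle\|_{L_k}\ls C\max\{1,k/p\}$ for all $k\gr1$, and expanding the exponential gives
\begin{equation}\label{eq:expmoment}
\Exp\exp\big(cp|\langle X,\theta\rangle|\big)\ls e^p+2\ls e^{2p}.
\end{equation}

\begin{theorem}\label{thm:known}
Let $X$ have an isotropic log-concave law $\mu$ on $\R^n$.
\begin{itemize}
\item[\rm(i)] {\rm(Paouris \cite{Pao06}; see also \cite[Chapter~5]{BGVV}.)} For $t\gr1$ one has $\Prob\{\|X\|_2\gr Ct\sqrt n\}\ls e^{-t\sqrt n}$, and for $2\ls r\ls n$ one has $|Z_r(\mu)|^{1/n}\ls C\sqrt{r/n}$.
\item[\rm(ii)] {\rm(Klartag--Lehec \cite{KL25}.)} The density of $\mu$ is bounded by $C^n$.
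\item[\rm(iii)] {\rm(Klartag \cite{Kla23}.)} For Lipschitz $f$ one has $\operatorname{Var}f(X)\ls C\ln(en)\,\Exp\|\nabla f(X)\|_2^2$.
\item[\rm(iv)] {\rm(Lee--Vempala \cite{LV24}.)} If the support of $\mu$ has diameter $D$, then $\mu$ satisfies the logarithmic Sobolev inequality with constant $CD$. Hence, by the Otto--Villani theorem {\rm\cite{OV00,BGL01}}, $W_2(\nu,\mu)^2\ls CD\,H(\nu|\mu)$ for every probability measure $\nu$.
\end{itemize}
\end{theorem}

The logarithm in (iii) has recently been removed \cite{BKL26}, but we do not need this.
The next result holds without log-concavity.

\begin{theorem}[Lata\l a--Nayar \cite{LN20}]\label{thm:LN}
For every random vector $Y$ in $\R^n$, every non-empty $T\subset\R^n$ and every $r\gr2$,
$$\Big\|\sup_{\theta\in T}|\langle Y,\theta\rangle|\Big\|_{L_r}\ls C\sqrt{\frac{n+r}r}\,\sup_{\theta\in T}\|\langle Y,\theta\rangle\|_{L_r}.$$
\end{theorem}

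We fix an absolute constant $L_0\gr1$ such that every isotropic log-concave $X$, in every dimension $n$, satisfies
\begin{equation}\label{eq:L0}
\Prob\{\|X\|_2>L_0\sqrt n\}\ls e^{-4\sqrt n},
\end{equation}
and such that the covariance of $X$ conditioned on $\|X\|_2\ls L_0\sqrt n$ lies between $\frac12I$ and $2I$.
The first requirement can be met by Theorem~\ref{thm:known}(i).
The second holds for large $L_0$ by the Cauchy--Schwarz inequality, because the discarded event has probability at most $L_0^{-2}$ and the one-dimensional marginals have bounded fourth moments.

\begin{lemma}\label{lem:entropy}
Let $\mu$ be isotropic and log-concave on $\R^n$, let $p\gr2$, and let $\nu$ be a probability measure with $H:=H(\nu|\mu)<\infty$.
\begin{itemize}
\item[\rm(a)] The barycenter $b$ of $\nu$ satisfies $\|b\|_{Z_p(\mu)}\ls C(1+H/p)$.
\item[\rm(b)] $W_1(\nu,\mu)\ls C\sqrt{\ln(en)}\,(1+H)$.
\item[\rm(c)] If $\nu$ is supported in $L_0\sqrt nB_2^n$, then $W_2(\nu,\mu)^2\ls C\sqrt n\,(1+H)$.
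\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows from \eqref{eq:gibbs} and \eqref{eq:expmoment}.

By Theorem~\ref{thm:known}(iii) and the Gromov--Milman theorem \cite{GM83}, every $1$-Lipschitz $f$ with $\int f\,d\mu=0$ satisfies $\int\exp(cf/\sqrt{\ln(en)})\,d\mu\ls2$.
Now (b) follows from \eqref{eq:gibbs} and Kantorovich duality.

For (c), let $\mu'$ be $\mu$ conditioned on $L_0\sqrt nB_2^n$.
Then $H(\nu|\mu')\ls H$.
An affine map which changes distances by a factor of at most $\sqrt2$ makes $\mu'$ isotropic, so Theorem~\ref{thm:known}(iv) gives $W_2(\nu,\mu')^2\ls C\sqrt nH$.
To couple $\mu$ with $\mu'$, replace $X$ by an independent sample from $\mu'$ whenever it falls outside the ball.
This yields
$$W_2(\mu',\mu)^2\ls4\,\Exp\|X\|_2^2{\bf 1}_{\{\|X\|_2>L_0\sqrt n\}}\ls Cne^{-2\sqrt n}\ls C,$$
and the triangle inequality completes the proof.
\end{proof}

For the examples we use the moment estimates of Gluskin and Kwapie\'n \cite{GK95}; see also \cite{LW08}.
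Up to absolute factors in both inclusions, for every $p\gr2$,
\begin{equation}\label{eq:GK}
Z_p(\mu_s)\simeq\begin{cases}\sqrt pB_2^n+p^{1/s}B_s^n,&1\ls s\ls2,\\ \sqrt pB_2^n\cap p^{1/s}B_s^n,&2\ls s\ls\infty.\end{cases}
\end{equation}

\subsection{Banach-space preliminaries}

The constant $\Cot_q(K)$ is non-increasing in $q$, and
\begin{equation}\label{eq:interp}
1\ls\Cot_q(K)\ls\Cot_2(K)^{2/q}\ls n^{1/q}.
\end{equation}
The middle inequality follows by interpolating between $\ell_2$ and $\ell_\infty$, since $\max_i\|y_i\|_K\ls\Exp\|\sum\sigma_iy_i\|_K$.
The last one follows from John's theorem.

By Khintchine's inequality, a lattice that is $2$-concave with constant $1$, such as $\ell_1^N$, has cotype $2$ with constant $\sqrt2$.
For $r\gr2$ the space $L_r$ has type $2$ with constant at most $\sqrt r$, and the cotype $2$ constant of a space is at most the type $2$ constant of its dual (see \cite{LT79}).
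Therefore
\begin{equation}\label{eq:Lr}
\Cot_2(Z_r(\nu))\ls\sqrt r
\end{equation}
for every probability measure $\nu$ for which $Z_r(\nu)$ is a convex body.

\section{The high-probability event}

\subsection{The kernel of the sample matrix}

We shall need the kernel estimate both for $A$ and for its projections onto hyperplanes.
In this subsection, therefore, $p\gr2$ is a free parameter, $d\ls N\ls de^p$, and the columns $X_1,\dots,X_N$ of $A$ are independent with a common isotropic log-concave law $\mu$ on $\R^d$.

We begin with a form of the volume bound of \cite{DGT09}.
In the first case we use \v Sid\'ak's inequality, as in Gluskin's approach to polytopes with few vertices \cite{Glu88}, in order to obtain an exponentially small failure probability.

\begin{lemma}\label{lem:volume}
Let $p\ls d$ and $K:=\conv(B_2^d\cup\{\pm X_1,\dots,\pm X_N\})$.
The probability that $|K|^{1/d}>C_1\sqrt{p/d}$ is at most $e^{-4d}$ if $p\ls2\sqrt d$, and at most $e^{-p}$ if $p>2\sqrt d$.
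\end{lemma}

\begin{proof}
Suppose that $p\ls2\sqrt d$.
Let $x_1,\dots,x_{N+d}$ list the vectors $X_j$ and $\sqrt d\,e_i$.
Their absolute convex hull $K'$ contains $K$.
Let $\phi(u)$ be the standard Gaussian measure of $[-u,u]$, so that $1/\phi(u)\ls1+Cu^{-1}e^{-u^2/2}$ for $u>0$, and put $R:=L_0\sqrt{2pd}$.
By \v Sid\'ak's inequality the Gaussian measure of $R(K')^\circ$, and hence its volume, is at least $\prod_j\phi(R/\|x_j\|_2)$.
The Blaschke--Santal\'o inequality then gives
$$|K|\ls(CR/d)^d\prod_{j=1}^{N+d}\phi(R/\|x_j\|_2)^{-1}.$$
The factors in the product are independent.
The $j$-th one is at most $1+Ce^{-p}$ if $\|x_j\|_2\ls L_0\sqrt d$, and at most $1+C\|x_j\|_2/R$ otherwise.
By \eqref{eq:L0} and the Cauchy--Schwarz inequality its expectation is at most $1+Ce^{-p}+Ce^{-2\sqrt d}\ls1+2Ce^{-p}$.
Since $N+d\ls2de^p$, we obtain $\Exp|K|\ls(C\sqrt{p/d})^d$, and Markov's inequality applies.

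Suppose that $p>2\sqrt d$, so that $N\ls e^{2p}$.
Let $\theta$ be uniform in $Z_p(\mu)^\circ\subset B_2^d$ and put $\Psi:=\sum_j\Exp_\theta|\langle X_j,\theta\rangle|^p$.
As $\Exp\Psi\ls N$, we have $\Psi\ls e^{3p}$ with probability at least $1-e^{-p}$.
In that case $\Prob_\theta\{h_K(\theta)>e^4\}\ls e^{-p}\ls\frac12$, so $|e^4K^\circ|\gr\frac12|Z_p(\mu)^\circ|$.
The Blaschke--Santal\'o and Bourgain--Milman inequalities give $|K|^{1/d}\ls C|Z_p(\mu)|^{1/d}$, and we conclude by Theorem~\ref{thm:known}(i).
\end{proof}

In the next proof an averaging argument takes the place of a net, so that only the Hilbert--Schmidt norm of a submatrix has to be controlled.
This is in the spirit of the random rounding method of Livshyts \cite{Liv21}.

\begin{proposition}\label{prop:kernel}
There is an absolute constant $c_0\in(0,\frac12]$ such that, with probability at least $1-e^{-2d}-e^{-p}{\bf 1}_{\{p>2\sqrt d\}}$,
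$$\sqrt{2c_0d/p}\,\|v\|_2\ls\|v\|_1\qquad\text{for all }v\in\Ker A .$$
\end{proposition}

\begin{proof}
The claim is trivial if $p>d$.
Otherwise put $s:=\lfloor d/p\rfloor$, so that $d/(2p)\ls s\ls d/p\ls d/2$ and
$$\binom Ns\ls(2ep\,e^p)^{d/p}\ls e^{3d}.$$
Let $\varepsilon\in(0,1)$ be an absolute constant to be chosen, and put $t:=\varepsilon\sqrt s$.
For $S\subset[N]$ with $|S|=s$, the body $K_S:=\conv(B_2^d\cup\{\pm X_j:j\notin S\})$ is independent of $A_S$.
Theorem~\ref{thm:known}(i), applied in $\R^{ds}$, gives $\Prob\{\|A_S\|_{\HS}>C_2d\}\ls e^{-7d}$ for some $C_2\gr1$.
Let $\mathcal B_S$ be the event that
$$\|A_S\|_{\HS}\ls C_2d,\qquad|K_S|^{1/d}\ls C_1\sqrt{p/d},\qquad A_Sa_0\in tK_S\ \text{ for some unit vector }a_0\in\R^s .$$

Put $\delta:=\varepsilon s/(2C_2d)\ls\frac12$ and let $u$ be uniform in $\delta B_2^s$.
On $\mathcal B_S$ we have $\Exp_u\|A_Su\|_2^2\ls\delta^2\|A_S\|_{\HS}^2/s\ls t^2/4$.
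Hence $A_S(a_0+u)\in tK_S+tB_2^d\subset2tK_S$ for at least half of all $u$.
Thus, on $\mathcal B_S$,
$$\big|\{a\in\R^s:\ \tfrac12\ls\|a\|_2\ls2,\ A_Sa\in2tK_S\}\big|\gr\tfrac12\delta^s|B_2^s| .$$
For a fixed $a$ with $\|a\|_2\gr\frac12$, the vector $A_Sa/\|a\|_2$ is isotropic, log-concave and independent of $K_S$.
By Theorem~\ref{thm:known}(ii),
$$\Prob\big\{A_Sa\in2tK_S,\ |K_S|^{1/d}\ls C_1\sqrt{p/d}\big\}\ls\big(Ct\sqrt{p/d}\big)^d\ls(C\varepsilon)^d .$$
Fubini's theorem and the bound $s\ls d/p\ls d/2$ now give
$$\Prob(\mathcal B_S)\ls2(2/\delta)^s(C\varepsilon)^d\ls2(8C_2p/\varepsilon)^s(C\varepsilon)^d\ls(C_3\sqrt\varepsilon)^d .$$
Choose $\varepsilon$ so that $C_3\sqrt\varepsilon\ls e^{-7}$.

Take a union bound over $S$ and use Lemma~\ref{lem:volume} together with $K_S\subset K$.
Since $3e^{-4d}\ls e^{-2d}$, with the probability stated in the proposition we have $\|A_Sa\|_{K_S}\gr t\|a\|_2$ for all $S$ and all $a\in\R^s$.
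Given $v\in\Ker A$, let $S$ index its $s$ largest coordinates in absolute value.
Then $Av_S=-Av_{S^c}\in\|v\|_1K_S$, so $\|v_S\|_2\ls\|v\|_1/t$.
Also $\|v_{S^c}\|_2\ls\|v\|_1/\sqrt s$.
Therefore $\|v\|_2\ls2\|v\|_1/(\varepsilon\sqrt s)$, which proves the claim with $c_0=\varepsilon^2/16$.
\end{proof}

We now return to $\R^n$ and to $p=2+\ln\gamma$.
For the rest of this section and in Section~5 we put
\begin{equation}\label{eq:m}
P:=P_{N,n}^\mu,\qquad Z:=Z_p(\mu),\qquad m:=\max\{1,\lfloor c_0n/p\rfloor\}\gr\frac{c_0n}{2p}.
\end{equation}
Let $\Omega_{\rm ker}$ be the event that \eqref{eq:ker} holds for this $m$.
Its probability is bounded from below by Proposition~\ref{prop:kernel} with $d=n$.

\subsection{The inner inclusion}

The following inclusion is known \cite{DGT09,GKKMR}.
We give a short proof that covers non-symmetric measures and yields the probability we need.

\begin{lemma}\label{lem:inner}
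There are absolute constants $\gamma_0>1$ and $c>0$ such that, for $\gamma\gr\gamma_0$, the event $\Omega_{\rm in}:=\{cZ\subset P\}$ has probability at least $1-e^{-n}$.
\end{lemma}

\begin{proof}
By \eqref{eq:borell} and the Paley--Zygmund inequality, for $\theta\ne0$ and $r\gr1$ one of the two half-spaces $\{x:\pm\langle x,\theta\rangle\gr\frac12h_{Z_r(\mu)}(\theta)\}$ has measure greater than $e^{-C_1r}$, where $C_1\gr1$.
Take $r:=\ln\gamma/(2C_1)$, which is at least $1$ if $\gamma_0$ is large, so that $e^{-C_1r}=\gamma^{-1/2}$.
Half-spaces have VC-dimension $n+1$.
By the $\varepsilon$-net theorem \cite{BEHW89}, the probability that the sample misses some half-space of measure greater than $\gamma^{-1/2}$ is at most
$$2\Big(\frac{2eN}{n+1}\Big)^{n+1}2^{-N/(2\sqrt\gamma)}\ls2(2e\gamma)^{2n}2^{-n\sqrt\gamma/2}\ls e^{-n},$$
provided that $\gamma_0$ is large.
Outside this event $h_P\gr\frac12h_{Z_r(\mu)}\gr ch_Z$, by \eqref{eq:borell} and $r\ls p\ls Cr$.
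\end{proof}

\subsection{The centroid norm of an arbitrary log-concave vector}

Theorem~\ref{thm:LN} gives $\Exp\|X_1\|_Z\ls C\sqrt{n/p}$ for $p\ls n$.
We need this bound for vectors whose law is not $\mu$.
The proof uses the logarithmic Laplace transform and exponential tilts, a technique that goes back in this area to Klartag \cite{Kla06}.
The point is that the barycenter of a suitable tilt approximates a given vector, with an error whose derivative has small Hilbert--Schmidt norm.

\begin{proposition}\label{prop:mean}
Every isotropic log-concave random vector $Y$ in $\R^n$ satisfies
$$\Exp\|Y\|_Z\ls C\big(\sqrt{n/p}+p\ln^2(en)\big).$$
In particular, $\Exp\|Y\|_Z\ls C\sqrt{n/p}$ if $p\ls n^{1/4}$.
\end{proposition}

\begin{proof}
\emph{Step 1: the tilts.}
Let $\Lambda(\theta):=\ln\int e^{\langle x,\theta\rangle}d\mu(x)$.
This function is convex, non-negative and lower semicontinuous.
Its domain is open, because integrable log-concave functions decay exponentially, and $\Lambda$ is smooth there.
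For $y\in\R^n$ let $\theta(y)$ be the unique minimizer of $\Lambda(\theta)+\frac12\|\theta\|_2^2-2\langle y,\theta\rangle$.
Let $\nu_y$ be the probability measure proportional to $e^{\langle x,\theta(y)\rangle}d\mu(x)$.
It is log-concave, with barycenter $b(y)=\nabla\Lambda(\theta(y))$ and covariance $\Sigma_y=\nabla^2\Lambda(\theta(y))$.
The first-order condition is $b(y)+\theta(y)=2y$.
Hence
\begin{equation}\label{eq:tilt}
H(\nu_y|\mu)=\langle\theta(y),b(y)\rangle-\Lambda(\theta(y))\ls\tfrac14\|\theta(y)+b(y)\|_2^2=\|y\|_2^2 .
\end{equation}
By the inverse function theorem $\theta(\cdot)$ is smooth, with derivative $2(\Sigma_y+I)^{-1}$.
The map $F(y):=b(y)-y$ therefore has derivative
$$B_y:=(\Sigma_y-I)(\Sigma_y+I)^{-1}.$$
In particular $F$ is $1$-Lipschitz.

\emph{Step 2: the Hilbert--Schmidt norm.}
We claim that
\begin{equation}\label{eq:HS}
\|B_y\|_{\HS}\ls C\ln^{3/2}(en)\,(1+\|y\|_2^2).
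\end{equation}
Fix $y$, write $B=B_y$ and $\Sigma=\Sigma_y$, and put $w:=C\sqrt{\ln(en)}\,(1+\|y\|_2^2)\gr1$.
Lemma~\ref{lem:entropy}(b) and \eqref{eq:tilt} give $\|b(y)\|_2\ls W_1(\nu_y,\mu)\ls w$.
So there is a coupling $(U,X)$ such that $U+b(y)$ has law $\nu_y$, $X$ has law $\mu$, and $\Delta:=\|U-X\|_2$ satisfies $\Exp\Delta\ls2w$.
By \eqref{eq:borell}, $(\Exp\|U\|_2^2)^{1/2}\ls C(\sqrt n+2w)$, whence $\|\Delta\|_{L_2}\ls C\sqrt n\,w$.
With $r:=2+\ln n$, H\"older's inequality gives
$$\|\Delta\|_{L_{r'}}\ls\|\Delta\|_{L_1}^{1-2/r}\|\Delta\|_{L_2}^{2/r}\ls Cw .$$
Define $t\gr0$ by
$$t^2:=\tr B(\Sigma-I)=\tr B^2(\Sigma+I)=\Exp\|BU\|_2^2+\Exp\|BX\|_2^2 .$$
As $B$ is symmetric, H\"older's inequality and \eqref{eq:borell} yield
$$t^2=\Exp\langle B(U+X),U-X\rangle\ls\Big(\big\|\,\|BU\|_2\big\|_{L_r}+\big\|\,\|BX\|_2\big\|_{L_r}\Big)\|\Delta\|_{L_{r'}}\ls Crtw .$$
Thus $\|B\|_{\HS}\ls t\ls Crw$, which is \eqref{eq:HS}.

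\emph{Step 3: conclusion.}
Let $\tau:=\sqrt{p/n}$ and let $Y'$ be an independent copy of $Y$.
Since $\Exp Y'=0$, $y=b(y)-F(y)$ and $B_2^n\subset Z$,
$$\tau\Exp\|Y\|_Z\ls\Exp\|\tau Y-\tau Y'\|_Z\ls2\Exp\|b(\tau Y)\|_Z+\Exp\|F(\tau Y)-F(\tau Y')\|_2 .$$
The first term on the right is at most $C(1+\tau^2n/p)=2C$, by Lemma~\ref{lem:entropy}(a) and \eqref{eq:tilt}.
For the second, apply Theorem~\ref{thm:known}(iii) to the law of $Y$ and to each coordinate of $F(\tau\,\cdot)$.
Together with \eqref{eq:HS} and $\Exp\|\tau Y\|_2^4\ls Cp^2$ this gives
$$\Exp\|F(\tau Y)-F(\tau Y')\|_2^2\ls C\ln(en)\,\tau^2\,\Exp\|B_{\tau Y}\|_{\HS}^2\ls C\tau^2p^2\ln^4(en).$$
Dividing by $\tau$ proves the first assertion.
If $p\ls n^{1/4}$, then $p\ln^2(en)\ls Cn^{3/8}\ls C\sqrt{n/p}$.
\end{proof}

\subsection{Sparse combinations of the sample}

We can now prove the outer inclusion for the body $Q_m$ of \eqref{eq:Q}.
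The sequential coupling in Step~3 is Marton's \cite{Mar96}.

\begin{proposition}\label{prop:outer}
Let $\lambda$ be given by \eqref{eq:lambda} and $m$ by \eqref{eq:m}.
For a suitable absolute constant $C$, the event $\Omega_{\rm out}:=\{Q_m\subset C\lambda Z\}$ has probability at least $1-2\exp(-n^{1/4})$.
\end{proposition}

\begin{proof}
For $\theta\in\R^n$ let $\xi_1^*(\theta)\gr\dots\gr\xi_N^*(\theta)$ be the numbers $|\langle X_j,\theta\rangle|$ in decreasing order, and put
$$\Gamma:=\sup_{\theta\in Z^\circ}\Big(\sum_{j=1}^m\xi_j^*(\theta)^2\Big)^{1/2}.$$
For $v\in B_1^N\cap m^{-1/2}B_2^N$ and $\theta\in Z^\circ$ we have $\langle Av,\theta\rangle\ls\Gamma/\sqrt m+\xi_m^*(\theta)\ls2\Gamma/\sqrt m$.
It is therefore enough to prove that $\Gamma\ls C\lambda\sqrt m$ with the stated probability.

\medskip
\noindent{\bf The case $p\ls n^{1/4}$.}
Here $cn^{3/4}\ls cn/p\ls m\ls n/p$.
By \eqref{eq:L0} and $N\ls ne^p\ls e^{2\sqrt n}$, the event $\mathcal G:=\{\max_j\|X_j\|_2\ls L_0\sqrt n\}$ has probability at least $1-e^{-2\sqrt n}$.

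\emph{Step 1: fixing the coefficients.}
Put $L:=\lfloor\log_2m\rfloor$ and $I_l:=\{2^l,\dots,2^{l+1}-1\}$ for $0\ls l\ls L$.
Note that $M:=2^{L+1}-1\ls2m\ls N$.
For $\alpha=(\alpha_0,\dots,\alpha_L)\in\R^{L+1}$ define
$$\Gamma_\alpha:=\max\Big\|\sum_{l=0}^L\alpha_l2^{-l/2}\sum_{j\in S_l}X_j\Big\|_Z ,$$
where the maximum is over disjoint sets $S_0,\dots,S_L\subset[N]$ with $|S_l|=2^l$.

Given $\theta\in Z^\circ$, arrange the signed numbers $\langle X_j,\theta\rangle$ in decreasing order $\zeta_1\gr\dots\gr\zeta_N$, and put $\eta_l:=2^{-l/2}\sum_{i\in I_l}\zeta_i$.
If $l\gr1$ and $i\in I_l$, then $\zeta_i\ls2^{-(l-1)/2}\eta_{l-1}$.
Consequently
$$\sum_{i=1}^m\max\{\zeta_i,0\}^2\ls3\sum_{l=0}^L\eta_l^2\ls3\sup_{\|\alpha\|_2=1}\Gamma_\alpha^2 .$$
Applying this to $\theta$ and to $-\theta$ gives $\Gamma\ls\sqrt6\sup_{\|\alpha\|_2=1}\Gamma_\alpha$.
Since $\alpha\mapsto\Gamma_\alpha$ is a seminorm, the supremum is at most twice the maximum over a $\frac12$-net of the sphere with at most $5^{L+1}$ points.

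Put $h:=n^{1/4}+(L+1)\ln5\ls Cn^{1/4}$.
By a union bound over the net, it suffices to prove the following for each fixed unit vector $\alpha$ and each $u>0$:
\begin{equation}\label{eq:claim}
\text{if }\ \mathcal E:=\mathcal G\cap\{\Gamma_\alpha>u\}\ \text{ has probability at least }e^{-h},\ \text{ then }\ u\ls C\sqrt m .
\end{equation}

\emph{Step 2: the entropy of the worst selection.}
Condition on $\mathcal E$.
Let $(S_l)$ be the first maximizing family in some fixed order, and enumerate each $S_l$ as $(j_i)_{i\in I_l}$ uniformly at random, independently for different $l$.
Put $U_i:=X_{j_i}$ and $a_i:=\alpha_l2^{-l/2}$ for $i\in I_l$.
The $a_i$ are deterministic, $\sum_ia_i^2=1$, and almost surely
$$\Big\|\sum_{i=1}^Ma_iU_i\Big\|_Z>u,\qquad\max_i\|U_i\|_2\ls L_0\sqrt n .$$
Given the sample, any fixed tuple of distinct indices equals $(j_i)_{i<2^{l+1}}$ with probability at most $\prod_{t\ls l}1/(2^t)!$.
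Summing over the tuples, we see that the law of $(U_i)_{i<2^{l+1}}$ has density at most
$$e^h\prod_{t=0}^l\frac{N^{2^t}}{(2^t)!}\ls e^h\prod_{t=0}^l\Big(\frac{eN}{2^t}\Big)^{2^t}$$
with respect to the corresponding power of $\mu$.
Moreover $\ln(eN/2^t)\ls\ln(2eN/m)+L-t\ls Cp+L-t$.

Let $\nu_i$ be the conditional law of $U_i$ given $U_1,\dots,U_{i-1}$, and let $H_i:=H(\nu_i|\mu)\gr0$.
The chain rule gives
\begin{equation}\label{eq:chain}
\sum_{i\in I_l}\Exp H_i\ls h+\sum_{t=0}^l2^t(Cp+L-t)\ls h+C2^l(p+L-l),\qquad0\ls l\ls L .
\end{equation}

\emph{Step 3: the coupling.}
Construct pairs $(U_i,V_i)$ successively.
Given the previous pairs, draw $(U_i,V_i)$ from a $W_2$-optimal coupling of $\nu_i$ and $\mu$, chosen measurably in $U_1,\dots,U_{i-1}$ (see \cite[Corollary~5.22]{Vil09}).
Then $(U_i)_{i\ls M}$ has the law described in Step~2, while $V_1,\dots,V_M$ are independent with law $\mu$.
Let $b_i$ be the barycenter of $\nu_i$ and write
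$$U_i=V_i+b_i+D_i .$$
Since $\mu$ is centered, the $D_i$ are martingale differences.
We bound the three resulting sums.

The vector $\sum_ia_iV_i$ is isotropic and log-concave, so Proposition~\ref{prop:mean} gives
$$\Exp\Big\|\sum_ia_iV_i\Big\|_Z\ls C\sqrt m .$$
By Lemma~\ref{lem:entropy}(a) and \eqref{eq:chain},
$$\Exp\Big\|\sum_ia_ib_i\Big\|_Z\ls C\sum_{l=0}^L2^{-l/2}\big(h+2^l(1+L-l)\big)\ls C(h+\sqrt m)\ls C\sqrt m .$$
Finally, $\Exp\|D_i\|_2^2\ls\Exp W_2(\nu_i,\mu)^2\ls C\sqrt n\,(1+\Exp H_i)$ by Lemma~\ref{lem:entropy}(c).
Orthogonality of the $D_i$ and \eqref{eq:chain} give
$$\Exp\Big\|\sum_ia_iD_i\Big\|_2^2\ls C\sqrt n\sum_{l=0}^L\alpha_l^2\,(h+p+L)\ls Cn^{3/4}\ls Cm .$$
As $\|\cdot\|_Z\ls\|\cdot\|_2$, the three estimates show that $u\ls\Exp\|\sum_ia_iU_i\|_Z\ls C\sqrt m$.
This proves \eqref{eq:claim}.

\medskip
\noindent{\bf The case $p>n^{1/4}$.}
Here $2N\ls ne^p\ls e^{3p}$.
Let $1\ls k\ls m$ and let $Y:=\frac1k\sum_{j\in S}\varepsilon_jX_j$, for a fixed set $S$ of size $k$ and fixed signs $\varepsilon_j$.
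For $\theta\in Z^\circ$, independence and \eqref{eq:expmoment} give $\Exp\exp(ckp|\langle Y,\theta\rangle|)\ls e^{2kp}$, and hence $\|\langle Y,\theta\rangle\|_{L_{kp}}\ls C$.
Since $n+kp\ls Cmp$, Theorem~\ref{thm:LN} with $r=kp$ and Markov's inequality yield
$$\Prob\big\{\|Y\|_Z>C\sqrt{m/k}\big\}\ls e^{-4kp}.$$
There are at most $(2N)^k\ls e^{3kp}$ choices of $S$ and of the signs.
Thus, outside an event of probability at most $\sum_{k\gr1}e^{-kp}\ls2e^{-p}$, we have $\xi_k^*(\theta)\ls C\sqrt{m/k}$ for all $k\ls m$ and all $\theta\in Z^\circ$.
It follows that $\Gamma^2\ls Cm\ln(em)\ls C\lambda^2m$.
\end{proof}

For $\gamma\gr\gamma_0$ we put $\Omega:=\Omega_{\rm ker}\cap\Omega_{\rm in}\cap\Omega_{\rm out}$.
The preceding results give $\Prob(\Omega)\gr1-C\exp(-n^{1/4})$.

Although the norms of $P$ and $Z$ are in general not equivalent, they are comparable at any vector that is fixed in advance.

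\begin{lemma}\label{lem:fixed}
There is an absolute constant $C_*$ such that, for $\gamma\gr\gamma_0$ and every fixed $y\in\R^n$,
$$\Prob\big(\Omega\cap\{\|y\|_Z>C_*\|y\|_P\}\big)\ls\exp(-n^{1/4}).$$
\end{lemma}

\begin{proof}
We may assume that $y\ne0$.
Suppose that $p\ls n^{1/4}$, so that $n\gr16$.
Apply Proposition~\ref{prop:kernel} with $d=n-1$ to the vectors $\Proj_{y^\perp}X_j$.
With probability at least $1-e^{-2(n-1)}$, every $v$ with $Av\in\R y$ satisfies $\sqrt m\|v\|_2\ls\|v\|_1$.
Taking $v$ with $Av=y$ and $\|v\|_1=\|y\|_P$ shows that $y\in\|y\|_PQ_m$.
On $\Omega_{\rm out}$ this gives $\|y\|_Z\ls C\|y\|_P$, because $\lambda=1$.

Suppose that $p>n^{1/4}$, and fix $\theta\in Z^\circ$ with $\langle y,\theta\rangle=\|y\|_Z$.
Then $\|y\|_Z\ls\|y\|_Ph_P(\theta)$, and $\Prob\{h_P(\theta)>e^4\}\ls Ne^{-4p}\ls e^{-p}$.
\end{proof}

\section{Deterministic estimates}

In this section $A$ is any $n\times N$ matrix of rank $n$, $P=A(B_1^N)$, and $1\ls m\ls N$ is any integer for which \eqref{eq:ker} holds.
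For a vector-valued function $f$ on $\{-1,1\}^k$ we write $\|f\|_{L_2(K)}:=(\Exp_\sigma\|f(\sigma)\|_K^2)^{1/2}$, and we define $\|f\|_{L_2(\ell_r)}$ in the same way.

\subsection{Lifting Rademacher sums}

The use of the noise operator in the next proof follows Pisier's approach to lifting \cite{Pis82}.
We lift only on a set of at most $m$ coordinates, and this is what keeps the constants absolute.

\begin{proposition}\label{prop:lift}
Let $y_1,\dots,y_k\in\R^n$ satisfy $\|\sum_i\sigma_iy_i\|_{L_2(P)}=1$.
Then $y_i=Ax_i+z_i$ for some $x_i\in\R^N$ and $z_i\in\R^n$ with
$$\Big\|\sum_{i=1}^k\sigma_ix_i\Big\|_{L_2(\ell_1)}\ls7\qquad\text{and}\qquad\Big\|\sum_{i=1}^k\sigma_iz_i\Big\|_{L_2(Q_m)}\ls18 .$$
\end{proposition}

\begin{proof}
For each $\sigma$ choose $\beta(\sigma)\in\R^N$ of minimal $\ell_1$-norm with $A\beta(\sigma)=\sum_i\sigma_iy_i$.
Then $\|\beta\|_{L_2(\ell_1)}=1$.
Put
$$\widehat\beta_i:=\Exp_\sigma\sigma_i\beta(\sigma)\in\R^N,\qquad g(\sigma):=\sum_i\sigma_i\widehat\beta_i,\qquad v:=\beta-g .$$

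Let $T$ be the operator that multiplies the Walsh functions of degree $d$ by $2^{-d}$.
It is convolution with a probability measure on $\{-1,1\}^k$, hence a contraction on $L_2(\ell_1)$.
Since $A\beta$ is homogeneous of degree one, $T\beta-\frac12\beta$ takes its values in $\Ker A$.
Also $|2^{-d}-\frac12|\gr\frac14$ for every $d\ne1$.
Parseval's identity and \eqref{eq:ker} therefore give
\begin{equation}\label{eq:nonlinear}
\|v\|_{L_2(\ell_2)}\ls4\big\|T\beta-\tfrac12\beta\big\|_{L_2(\ell_2)}\ls\frac4{\sqrt m}\big\|T\beta-\tfrac12\beta\big\|_{L_2(\ell_1)}\ls\frac6{\sqrt m}.
\end{equation}

For $j\in[N]$ let $w_j:=\Exp_\sigma|\beta(\sigma)_j|$, and let $J:=\{j:w_j>1/m\}$.
As $\sum_jw_j\ls1$, we have $|J|\ls m$ and $\|w_{J^c}\|_2\ls m^{-1/2}$.
Define $x_i:=(\widehat\beta_i)_J$ and $z_i:=y_i-Ax_i$.
Then $\sum_i\sigma_ix_i=g_J=\beta_J-v_J$, and \eqref{eq:nonlinear} gives
$$\|g_J\|_{L_2(\ell_1)}\ls1+\sqrt m\,\|v\|_{L_2(\ell_2)}\ls7 .$$

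Each coordinate $g_j$ is a scalar Rademacher sum.
By Khintchine's inequality, $\|g_j\|_{L_2}\ls\sqrt2\|g_j\|_{L_1}\ls\sqrt2(w_j+\|v_j\|_{L_2})$.
Taking the $\ell_2$-norm over $j\notin J$ we get
$$\|g_{J^c}\|_{L_2(\ell_2)}\ls\frac{7\sqrt2}{\sqrt m}\ls\frac{10}{\sqrt m}.$$
The function $u:=\beta-g_J=v+g_{J^c}$ satisfies $Au=\sum_i\sigma_iz_i$.
Its first representation gives $\|u\|_{L_2(\ell_1)}\ls8$, and its second gives $\sqrt m\,\|u\|_{L_2(\ell_2)}\ls16$.
Since $\|Au\|_{Q_m}\ls\max\{\|u\|_1,\sqrt m\|u\|_2\}$ pointwise and $8^2+16^2<18^2$, the proof is complete.
\end{proof}

\subsection{Comparison of cotype constants}

\begin{theorem}\label{thm:transfer}
Assume \eqref{eq:ker}, and let $K$ be a symmetric convex body with $Q_m\subset aK$ and $K\subset bP$.
Then
$$\Cot_q(P)\ls10+18ab\,\Cot_q(K)\qquad\text{for every }q\in[2,\infty).$$
\end{theorem}

\begin{proof}
In the notation of Proposition~\ref{prop:lift}, $\|y_i\|_P\ls\|x_i\|_1+b\|z_i\|_K$.
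Since $\ell_1^N$ has cotype $2$ with constant $\sqrt2$,
$$\Big(\sum_i\|y_i\|_P^q\Big)^{1/q}\ls\Big(\sum_i\|x_i\|_1^2\Big)^{1/2}+b\Big(\sum_i\|z_i\|_K^q\Big)^{1/q}\ls7\sqrt2+18ab\,\Cot_q(K).$$
\end{proof}

\begin{corollary}\label{cor:log}
If \eqref{eq:ker} holds, then $\Cot_2(P)\ls60\sqrt{2+\ln(N/m)}$.
\end{corollary}

\begin{proof}
Let $r:=2+\ln(N/m)$ and $K:=N^{-1/r}A(B_{r'}^N)$.
This is the $L_r$-centroid body of the uniform measure on the columns of $A$, so $\Cot_2(K)\ls\sqrt r$ by \eqref{eq:Lr}.
H\"older's inequality gives $\|v\|_1\ls N^{1/r}\|v\|_{r'}$ and $\|v\|_{r'}\ls\|v\|_1^{1-2/r}\|v\|_2^{2/r}$.
Hence $K\subset P$ and $Q_m\subset(N/m)^{1/r}K\subset eK$.
Theorem~\ref{thm:transfer} gives $\Cot_2(P)\ls10+18e\sqrt r\ls60\sqrt r$.
\end{proof}

\section{Proofs of the main results}

\begin{proof}[Proof of Theorems~\ref{thm:cotype} and \ref{thm:sections}]
Suppose first that $p\ls2\sqrt n$.
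Then $\Prob(\Omega_{\rm ker})\gr1-e^{-2n}$, and \eqref{eq:m} gives $2+\ln(N/m)\ls p+\ln(2p/c_0)\ls Cp$.
If instead $p>2\sqrt n$, we use \eqref{eq:ker} with $1$ in place of $m$, where it always holds, and note that $2+\ln N=p+\ln n\ls2p$.
In both cases Corollary~\ref{cor:log} shows that $\Cot_2(P)\ls C\sqrt p$ with probability at least $1-e^{-n}$.

The upper bounds in Theorem~\ref{thm:cotype} now follow from \eqref{eq:interp}.
On the same event, every $k$-dimensional subspace $E$ satisfies
$$\sqrt k\ls\Cot_2(B_\infty^k)\ls\BM(E,\ell_\infty^k)\,\Cot_2(P)\ls C\sqrt p\,\BM(E,\ell_\infty^k).$$
Since also $\BM(E,\ell_\infty^k)\gr1$, the first assertion of Theorem~\ref{thm:sections} follows.

Now let $\mu$ be uniform on $[-\sqrt3,\sqrt3]^n$ and let $\gamma\gr\gamma_0$.
By Lemma~\ref{lem:inner} and \eqref{eq:GK}, with probability at least $1-e^{-n}$,
$$c\,(B_\infty^n\cap\sqrt pB_2^n)\subset P\subset\sqrt3B_\infty^n .$$
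Every $x$ supported on $k$ coordinates then satisfies
$$\|x\|_\infty/\sqrt3\ls\|x\|_P\ls C\max\{1,\sqrt{k/p}\}\,\|x\|_\infty .$$
This is the second assertion of Theorem~\ref{thm:sections}.
Testing the cotype inequality on $e_1,\dots,e_k$ with $k=\min\{\lfloor p\rfloor,n\}$ gives $\Cot_q(P)\gr c\min\{p,n\}^{1/q}$.
For $\gamma<\gamma_0$ this lower bound is trivial, because $p$ is then bounded.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:centroid}]
If $\gamma<\gamma_0$, then by \eqref{eq:Lr} and Theorem~\ref{thm:cotype} all the constants $\Cot_q(Z)$ and $\Cot_q(P)$ lie in $[1,C]$ with probability at least $1-e^{-n}$.
Assume that $\gamma\gr\gamma_0$.
On $\Omega$, Theorem~\ref{thm:transfer} with $K=Z$ gives $\Cot_q(P)\ls C\lambda\Cot_q(Z)$ for every $q$.

For the lower bound put $\eta:=\exp(-n^{1/4})$.
Fix $t>0$ and $q$ with $\Cot_q(Z)>t$, and choose deterministic vectors $y_1,\dots,y_k$ such that
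$$\sum_i\|y_i\|_Z^q=1\qquad\text{and}\qquad\Big\|\sum_i\sigma_iy_i\Big\|_{L_2(Z)}<\frac1t .$$
Lemma~\ref{lem:fixed} gives
$$\Exp\Big[{\bf 1}_\Omega\sum_i\|y_i\|_Z^q\,{\bf 1}_{\{\|y_i\|_Z>C_*\|y_i\|_P\}}\Big]\ls\eta .$$
By Markov's inequality, $\sum_i\|y_i\|_P^q\gr\frac12C_*^{-q}$ on $\Omega$ outside an event of probability at most $2\eta$.
On $\Omega_{\rm in}$ we also have $\|\sum_i\sigma_iy_i\|_{L_2(P)}\ls C/t$.
Hence, for an absolute constant $c_*>0$,
$$\Prob\big(\Omega\cap\{\Cot_q(P)<c_*t\}\big)\ls2\eta\qquad\text{whenever }\Cot_q(Z)>t .$$
For fixed $t$ these events increase with $q$.
Their union over all $q$ with $\Cot_q(Z)>t$ therefore also has probability at most $2\eta$.

Apply this with $t=2^j$ for the integers $-1\ls j\ls\frac12\log_2n$.
By \eqref{eq:interp}, for every $q$ one of these values satisfies $t<\Cot_q(Z)\ls2t$.
So $\Cot_q(P)\gr\frac12c_*\Cot_q(Z)$ holds for all $q$ simultaneously on $\Omega$, outside an event of probability at most $C\ln(en)\eta\ls C\exp(-cn^{1/4})$.
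\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:products}]
By Theorem~\ref{thm:centroid} it suffices to estimate $\Cot_2(K)$, where $K$ is the body on the right of \eqref{eq:GK}.

If $s\ls2$, then $h_K$ is within a factor $2$ of $\max\{\sqrt p\|\cdot\|_2,\,p^{1/s}\|\cdot\|_{s'}\}$.
This lattice norm is $2$-convex with constant $1$, so its dual is $2$-concave with constant $1$.
Hence $1\ls\Cot_2(K)\ls2\sqrt2$.

If $s\gr2$, then $p^{1/s}B_2^n\subset K\subset\sqrt pB_2^n$, so $\Cot_2(K)\ls p^{1/2-1/s}$.
For $k=\lfloor p\rfloor\ls n$ we have $\|e_i\|_K=p^{-1/s}$ and $\|\sum_{i\ls k}\sigma_ie_i\|_K\ls1$.
Therefore $\Cot_2(K)\gr\sqrt k\,p^{-1/s}\gr p^{1/2-1/s}/\sqrt2$.
\end{proof}

\footnotesize
\bigskip

\noindent{\bf Keywords:} random polytopes; cotype; centroid bodies; log-concave measures; quotients of $\ell_1$; Banach--Mazur distance.

\smallskip

\noindent{\bf 2020 MSC:} Primary 46B06; Secondary 46B07, 46B09, 52A23, 60D05.

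\end{document}
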